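# Eventually Colinfine Functions and Generalized Differentials of Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous functions on a normed space which are eventually colinfine or eventually pseudoaffine, in the sense of Linh and Penot, for generalized differentials of finite rank. We assume either that the function is uniformly continuous, or that its generalized differential has compact values whose convex hulls avoid $0$. On a dense open set, such a function is locally a function of $d(d+1)/2$ linear forms in the colinfine case with rank $d$, and of $pq$ linear forms in the pseudoaffine case with ranks $p$ and $q$. Both bounds are attained by Lipschitz analytic functions. Under the second assumption, a function which needs $pq$ forms on every open set is, locally on a dense open set, the value of a quasiconcave program whose parameter is a $p\times q$ matrix.

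**Key words:** colinfine function, generalized differential, Liouville theorem, matrix game, pseudoaffine function, value function.

**Mathematics Subject Classification:** 26B25, 26B40, 49J52, 90C31, 91A05

## 1 Introduction

The level sets of a pseudolinear function on an open convex set are hyperplane sections (see [4], [7], [8], and [5] for recent nonsmooth characterizations). When the domain is the whole space, the hyperplanes must be parallel. This gives a theorem of Liouville type: the function depends on a single linear form. Versions of it are known for lower semicontinuous quasilinear functions ([10]) and for the colinfine functions of Linh and Penot ([9, Theorem 3.1(d), Proposition 3.9]). A related description of pseudoaffine maps is given in [2].

Linh and Penot also introduced *eventually* colinfine and *eventually* pseudoaffine functions. For these, the defining relation is required of some element of the generalized differential $\partial f(x)$, rather than of all its elements. Many results of [9] come in both versions, but the Liouville theorem does not. In the eventual version, $\partial f(x)$ need not lie in a half-line, and the dimension of its span, which we call its rank, becomes a parameter. We ask whether a bound on the rank yields a bound on the number of variables of $f$, whatever the dimension of the space.

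We prove that it does, locally on a dense open set, for a continuous function $f$ on the whole space. We assume either that $f$ is uniformly continuous, or that each $\partial f(x)$ is compact with $0\notin\operatorname{co}\partial f(x)$. The optimal bound is $d(d+1)/2$ for eventually colinfine functions of rank $d$, and $pq$ for eventually pseudoaffine functions of ranks $p$ and $q$ (Theorem 3.1). For analytic functions on a Banach space, the conclusion is global. In general it is not, and with neither assumption there is no bound at all, already for $d=2$. In the last section, under the second assumption, we determine the local form of the functions which attain the bound $pq$. We know of no earlier result on these questions beyond rank one.

Our counting argument adapts the proof that the decision tree depth of a Boolean function is at most the product of its two certificate complexities (see [3]). The sum $d+(d-1)+\dots+1$ arises in a similar way for dual arcs ([12]), secant defective varieties ([13]) and spaces of matrices of bounded rank ([1]). Here the subspaces depend on $x$ in an arbitrary way, so no algebraic or differential notion of generic point is available. We use nowhere dense sets instead.

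## 2 Notation and definitions

In what follows, $X$ is a real normed space, $f:X\to\mathbb R$ is **continuous**, $U$ is a nonempty open subset of $X$, and $p,q,d$ are positive integers. Generalized differentials of $f$ and $-f$ are arbitrary multimaps $\partial f,\partial(-f):U\rightrightarrows X^*$ with nonempty values.

For $Z\subset X^*$, $Z^\perp$ is the annihilator of $Z$ in $X$. A set is *somewhere dense* if its closure has nonempty interior. We write $\Delta_n$ for the unit simplex of $\mathbb R^n$, and $\mathbf 1$ (resp. $J$) for a vector (resp. a matrix) of ones. For $w\in\mathbb R^p$ and $v\in\mathbb R^q$, $w\otimes v$ is the linear form $M\mapsto w^TMv$ on $\mathbb R^{p\times q}$.

The following notions are those of [9], with the whole space as domain.

**Definition 2.1** Let $x\in U$.

(a) $f$ is *eventually $\partial f$-pseudoconvex* at $x$ if for every $x'\in X$ with $f(x')<f(x)$ there is $x^*\in\partial f(x)$ with $\langle x^*,x'-x\rangle<0$.

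(b) $f$ is *eventually pseudoaffine* at $x$ if, in addition, $-f$ is eventually $\partial(-f)$-pseudoconvex at $x$.

(c) $f$ is *eventually $\partial f$-colinfine* at $x$ if for every $x'\in X$ there are $x^*\in\partial f(x)$ and $\lambda>0$ with $f(x')-f(x)=\lambda\langle x^*,x'-x\rangle$.

Set $A_x:=\operatorname{span}\partial f(x)$ and $B_x:=\operatorname{span}\partial(-f)(x)$.

**Definition 2.2** The function $f$ is *of type $(p,q)$* on $U$ if, at each $x\in U$, it is eventually pseudoaffine with $\dim A_x\le p$ and $\dim B_x\le q$. It is *of type $d$* on $U$ if, at each $x\in U$, it is eventually $\partial f$-colinfine with $\dim A_x\le d$.

For type $d$ we always take $\partial(-f):=-\partial f$. Then $f$ is of type $(d,d)$ and $B_x=A_x$.

Let $K_x$ be the convex cone generated by $\partial f(x)$. For both types, and for $x\in U$, $u\in X$, one has

$$\langle x^*,u\rangle\ge0\ \ \forall x^*\in K_x\ \Longrightarrow\ f(x+u)\ge f(x),\tag{1}$$

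$$u\in B_x^\perp\ \Longrightarrow\ f(x+u)\le f(x).\tag{2}$$

We shall use one of the following hypotheses.

**(H1)** $f$ is uniformly continuous on $X$.

**(H2)** For every $x\in U$, the set $\partial f(x)$ is compact and $0\notin\operatorname{co}\partial f(x)$.

Hypothesis (H2) replaces the fact that a nonconstant pseudolinear function has no critical point. Since $A_x$ is finite dimensional, it implies that $K_x$ is closed and, by separation, that some $e_x\in X$ satisfies

$$\langle x^*,e_x\rangle\ge\|x^*\|\qquad\forall x^*\in K_x.\tag{3}$$

**Definition 2.3** Let $Z$ be a finite dimensional subspace of $X^*$ and let $O\subset X$. We say that $f$ *factors through $Z$* on $O$ if $f(x)=f(y)$ whenever $x,y\in O$ and $x-y\in Z^\perp$. If $\dim Z\le n$, we then say that $f$ is *a function of $n$ linear forms* on $O$.

If $O$ is open and $f$ is differentiable on $O$, this implies $f'(O)\subset Z$. Hence an analytic function on $\mathbb R^n$ whose derivatives span the dual space is a function of $n-1$ linear forms on no nonempty open set.

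Parametric programs provide functions of type $(p,q)$. Let us call $g:\Delta_q\times\mathbb R^p\to\mathbb R$ *admissible* if it is uniformly continuous, quasiconcave, and nondecreasing in its second variable for the componentwise order. Set

$$h_g(M):=\max_{v\in\Delta_q}g(v,Mv),\qquad M\in\mathbb R^{p\times q}.$$

For $g(v,z)=\min_i z_i$, this is the value of the matrix game $M$.

**Proposition 2.1** *If $g$ is admissible, then $h_g$ is of type $(p,q)$ on $\mathbb R^{p\times q}$ for suitable generalized differentials, and (H1), (H2) hold.*

**Proof.** Write $h:=h_g$. Hypothesis (H1) is clear. Given $M$, choose a maximizer $v$ and set $\partial h(M):=\{w\otimes v:w\in\Delta_p\}$. These forms take the value $1$ at $J$, so (H2) holds. If they are all nonnegative at $M'-M$, then $M'v\ge Mv$, whence $h(M')\ge h(M)$.

Next, the set
$$D:=\{z-Mv':\ v'\in\Delta_q,\ z\in\mathbb R^p,\ g(v',z)>h(M)\}$$
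is open, convex and stable under addition of $\mathbb R^p_+$, and $0\notin D$. Thus some $w\in\Delta_p$ is positive on $D$. Set $\partial(-h)(M):=\{-w\otimes v':v'\in\Delta_q\}$. If $h(M')>h(M)$ and $v'$ is a maximizer for $M'$, then $(M'-M)v'\in D$. Hence $\langle-w\otimes v',M'-M\rangle<0$. $\square$

**Example 2.1** Take
$$g(v,z):=-\sum_j v_j\log v_j-\log\sum_i e^{-z_i},$$
which corresponds to the logit regularization of a matrix game ([11]). This function is admissible and $h_g$ is Lipschitz.

The maximizer $v$ is unique and lies in the relative interior of $\Delta_q$, where the Hessian of the objective is negative definite. By the implicit function theorem, $h_g$ is analytic. Its derivative is $w\otimes v$, where $w\in\Delta_p$ is proportional to $(e^{-(Mv)_i})_i$.

When $M_{ij}=a_i+b_j$, the vectors $w$ and $v$ are proportional to $(e^{-a_i})_i$ and $(e^{b_j})_j$. So the derivatives span the dual space, and $h_g$ needs $pq$ linear forms on every nonempty open set.

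**Example 2.2** Let $X$ be the space of pairs $x=(b,\Sigma)$, where $b\in\mathbb R^d$ and $\Sigma$ is a skew-symmetric $d\times d$ matrix. Its dimension is $d(d+1)/2$. With $|\cdot|$ the Euclidean norm, set
$$v:=(I+\Sigma)^{-1}b,\qquad f(x):=\frac1{1+|v|^2}.$$
For another point $x'=(b',\Sigma')$ one has
$$v'-v=(I+\Sigma')^{-1}\big(b'-b-(\Sigma'-\Sigma)v\big),\qquad\|(I+\Sigma')^{-1}\|\le1.$$
Since $v\mapsto(1+|v|^2)^{-1}$ is $1$-Lipschitz, $f$ is of type $d$ on $X$, with $\lambda=1$ and
$$\partial f(x):=\{(c,\Gamma)\mapsto w^T(c-\Gamma v):\ |w|\le1\}.$$
The function $f$ is analytic. It is Lipschitz, because its derivative
$$f'(x)(c,\Gamma)=-2(1+|v|^2)^{-2}\,v^T(I+\Sigma)^{-1}(c-\Gamma v)$$
is bounded.

Suppose this expression vanishes for all $x$, that is, for all $v$ and $\Sigma$. Taking $\Sigma=0$ gives $c=0$. Taking $\Sigma=t\Gamma$ and differentiating at $t=0$ then gives $|\Gamma v|^2=0$, so $\Gamma=0$. Thus $f$ needs $d(d+1)/2$ linear forms on every nonempty open set.

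**Example 2.3** Let $X$ be the space of symmetric $d\times d$ matrices, and let $f(M):=\max_{v\in\Delta_d}\min_i(Mv)_i$. For $v,v'\in\Delta_d$ and $M'\in X$, symmetry gives $\min_i(M'v')_i\le v^TM'v'\le\max_i(M'v)_i$. Therefore
$$\min_i(M'v)_i\le f(M')\le\max_i(M'v)_i.\tag{4}$$
Let $U$ be the set of positive definite $M$ such that $M^{-1}\mathbf 1$ has positive entries; these games are completely mixed in the sense of [6]. For $M\in U$, put $t:=(\mathbf 1^TM^{-1}\mathbf 1)^{-1}$ and $v:=tM^{-1}\mathbf 1$.

By (4), $f(M)=t$, and for each $M'\in X$ there is $w\in\Delta_d$ with $f(M')-f(M)=w^T(M'-M)v$. So $f$ is of type $d$ on $U$ for $\partial f(M):=\{w\otimes v:w\in\Delta_d\}$, and (H2) holds.

Moreover, $f'(M)\Gamma=v^T\Gamma v$, and the map $M\mapsto M^{-1}\mathbf 1$ is open. A quadratic form vanishing on a nonempty open set is zero. Hence $f$ needs $d(d+1)/2$ linear forms on every nonempty open subset of $U$.

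## 3 Structure of functions of finite type

In this section, $f$ is of type $(p,q)$ on $U$ and $N:=pq$, or $f$ is of type $d$ on $U$ and $N:=d(d+1)/2$. In the second case we set $p:=q:=d$. Under (H1), $\theta$ denotes a continuous nondecreasing modulus of continuity of $f$, with $\theta(0)=0$.

We first compare the values of $f$ at two points by means of the forms that their differentials have in common.

**Lemma 3.1** *Let $x,y\in U$.*

(a) *Under (H1), one has $f(y)-f(x)\le\theta\big(\operatorname{dist}(y-x,(A_y\cap B_x)^\perp)\big)$.*

(b) *Under (H2), if $f(x)<f(y)$, there is a nonzero $\ell\in K_y\cap B_x$ with $\langle\ell,y-x\rangle\ge0$.*

**Proof.** (a) For $a\in A_y^\perp$ and $b\in B_x^\perp$, relations (1) and (2) give
$$f(y)-f(x)\le f(y-a)-f(x+b)\le\theta(\|y-x-a-b\|).$$
Since $A_y$ and $B_x$ are finite dimensional, $A_y^\perp+B_x^\perp=(A_y\cap B_x)^\perp$. It remains to take the infimum over $a$ and $b$.

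(b) The cone $W:=\{u\in X:\langle x^*,u\rangle\ge0\ \forall x^*\in K_y\}$ has nonempty interior by (3). By (1) and (2), the convex sets $y+W$ and $x+B_x^\perp$ are disjoint. So some nonzero $\ell\in X^*$ satisfies $\langle\ell,y+u\rangle\ge\langle\ell,x+b\rangle$ for all $u\in W$ and $b\in B_x^\perp$.

Then $\langle\ell,y-x\rangle\ge0$. Also, $\ell$ vanishes on $B_x^\perp$, so $\ell\in B_x$. Finally, $\ell$ is nonnegative on $W$, so $\ell\in K_y$ by the bipolar theorem. $\square$

For $d=1$, this lemma says that $A_x=A_y$ whenever $f(x)\ne f(y)$, which is the parallelism behind [9, Theorem 3.1(d)]. For higher ranks, we have to locate the intersections $A_y\cap B_x$.

**Definition 3.1** A finite dimensional subspace $Z$ of $X^*$ is a *core* for a set $O\subset U$ if, for every $y$ in some dense subset of $O$, the set $\{x\in O:A_y\cap B_x\subset Z\}$ is dense in $O$.

**Lemma 3.2** *Let $Z$ be a core for $O$.*

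(a) *Under (H1), $f$ factors through $Z$ on $\operatorname{cl}O$.*

(b) *Under (H2), if $O$ is open, $f$ factors through $Z$ on $O$.*

**Proof.** (a) By Lemma 3.1(a), the inequality $f(y)-f(x)\le\theta(\operatorname{dist}(y-x,Z^\perp))$ holds on a dense subset of $O\times O$. By continuity, it holds on $\operatorname{cl}O\times\operatorname{cl}O$.

(b) Let $y$ be in the dense subset of Definition 3.1, and let $x\in O\cap(y+Z^\perp)$. Suppose that $f(x)<f(y)$. For small $t>0$, the open set
$$\{x'\in O:\ f(x')<f(y),\ \|x'-x-te_y\|<t\}$$
contains $x+te_y$. So it contains a point $x'$ with $A_y\cap B_{x'}\subset Z$. Lemma 3.1(b) yields a nonzero $\ell\in K_y\cap Z$ such that
$$0\ge\langle\ell,x'-y\rangle=\langle\ell,x'-x\rangle>t\langle\ell,e_y\rangle-t\|\ell\|\ge0,$$
a contradiction. Thus $f(x)\ge f(y)$.

Now let $x,y\in O$ be arbitrary with $x-y\in Z^\perp$. Take $y_n\to y$ in the dense subset and apply what precedes to $x+y_n-y$ and $y_n$. In the limit, $f(x)\ge f(y)$. Exchanging $x$ and $y$ gives equality. $\square$

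In the next two lemmas, $F$ is any nonempty subset of $U$, and topological terms refer to the induced topology of $F$. For $S\subset F$ and $y\in F$, set
$$S(y,Z):=\{x\in S:\ A_y\cap B_x\not\subset Z\}.$$

**Lemma 3.3** *Let $Z$ be a finite dimensional subspace of $X^*$ which is a core for no nonempty open subset of $F$. Let $S\subset F$ be somewhere dense, and let $O:=\operatorname{int}\operatorname{cl}S$. Then*
$$T:=\{y\in O:\ S(y,Z)\text{ is nowhere dense}\}$$
*is nowhere dense. In particular, $S(y,Z)$ is somewhere dense for some $y\in S$.*

**Proof.** Otherwise, $T$ is dense in a nonempty open subset $O'$ of $O$. For $y\in T$, the set $S\setminus S(y,Z)$ is dense in $O'$, because removing a nowhere dense set does not affect density. So $Z$ is a core for $O'$, a contradiction. Since $S\cap O$ is somewhere dense, it is not contained in $T$. $\square$

**Lemma 3.4** *Some nonempty open subset of $F$ has a core of dimension at most $N$.*

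**Proof.** Suppose the contrary. Put $Z_0:=\{0\}$ and let $S_0$ be any somewhere dense subset of $F$. As long as $\dim Z_{k-1}\le N$, Lemma 3.3 provides $y_k\in S_{k-1}$ such that the set $S_k$ in
$$S_k:=S_{k-1}(y_k,Z_{k-1}),\qquad Z_k:=Z_{k-1}+A_{y_k}\tag{5}$$
is somewhere dense. For $x\in S_k$, the space $B_x\cap Z_k$ contains $B_x\cap Z_{k-1}$ and a vector outside $Z_{k-1}$. By induction,
$$\dim(B_x\cap Z_k)\ge k\qquad\forall x\in S_k.\tag{6}$$

For type $(p,q)$, one has $\dim Z_k\le kp$. For type $d$, one has $A_{y_k}=B_{y_k}$ and $y_k\in S_{k-1}$, so (6) gives
$$\dim Z_k\le\dim Z_{k-1}+d-(k-1).$$
In both cases $\dim Z_k\le N$ for $k\le q$. Therefore step $q+1$ can be performed, and (6) contradicts $\dim B_x\le q$. $\square$

These lemmas lead to the Liouville theorem.

**Theorem 3.1** *Let $f:X\to\mathbb R$ be continuous and assume (H1) or (H2). There is a dense open subset of $U$, each point of which has a neighborhood on which $f$ is a function of*

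(a) *$pq$ linear forms, if $f$ is of type $(p,q)$ on $U$;*

(b) *$d(d+1)/2$ linear forms, if $f$ is of type $d$ on $U$.*

*For all $p,q,d$, and under either hypothesis, these numbers cannot be lowered.*

**Proof.** By Lemmas 3.4 and 3.2, every nonempty open subset of $U$ contains a nonempty open set on which $f$ is a function of $N$ linear forms. The union of all such sets is open and dense in $U$.

Example 2.1 shows that (a) is optimal under both hypotheses, with $U=X$. Example 2.2 shows that (b) is optimal under (H1), with $U=X$. Example 2.3 shows that (b) is optimal under (H2). $\square$

**Remark 3.1** In Example 2.3, $U$ is not the whole space. If $f$ is the function of Example 2.2, then $(r,x)\mapsto r+f(x)$ is of type $d+1$ on the whole of $\mathbb R\times X$. It satisfies (H2) for the generalized differential $\{1\}\times\partial f(x)$. As $f'(0)=0$, its derivatives span the dual space.

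Hence, if one requires both (H2) and $U=X$, the best constant in (b) lies between $d(d-1)/2+1$ and $d(d+1)/2$. We have not determined it.

**Corollary 3.1** *Suppose, in addition to the assumptions of Theorem 3.1, that $X$ is a Banach space and $f$ is analytic on $X$. Then $f$ is a function of $N$ linear forms on the whole of $X$.*

**Proof.** Let $f$ factor through $Z$ on a nonempty open set, with $\dim Z\le N$. For $u\in Z^\perp$, the analytic function $x\mapsto f'(x)u$ vanishes on that set, hence everywhere. $\square$

Under (H1), the result can be stated without generalized differentials. In separable spaces, it can also be made to cover every point.

**Corollary 3.2** *Let $f:X\to\mathbb R$ be uniformly continuous. Suppose that each level set of $f$ is a union of closed affine subspaces of codimension at most $d$. Then, on a dense open set, $f$ is locally a function of $d(d+1)/2$ linear forms.*

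*If $X$ is separable, then $X$ is a countable union of closed sets, on each of which $f$ is a function of $d(d+1)/2$ linear forms.*

**Proof.** Choose a subspace $A_x$ of $X^*$ of dimension at most $d$ such that $f$ is constant on $x+A_x^\perp$. Then $f$ is of type $d$ on $X$ for $\partial f(x):=A_x$. Indeed, on a vector outside $A_x^\perp$, the forms of $A_x$ take all real values. So the first assertion follows from Theorem 3.1.

For the second one, call a set *small* if it is covered by countably many closed sets of the required kind. By the Lindelöf property, the union $G$ of all small open sets is small. Suppose that $F:=X\setminus G$ is nonempty. Lemmas 3.4 and 3.2(a) yield an open subset $O$ of $X$ meeting $F$ such that $O\cap F$ is small. Then $O$ is small, so $O\subset G$, a contradiction. $\square$

The next two examples explain the restrictions in Theorem 3.1.

**Example 3.1** Let $n\ge1$ and $f(t,x_0,\dots,x_n):=\sum_{k=0}^n t^kx_k$. Its derivatives span the dual of $\mathbb R^{n+2}$, so it needs $n+2$ linear forms on every nonempty open set. Yet it is of type $2$ on the whole space, for
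$$\partial f(t,x):=\Big\{\alpha\,dt+\sum_k t^k\,dx_k:\ \alpha\in\mathbb R\Big\}.$$
This set is closed and convex and does not contain $0$, but it is unbounded. One may instead take the unit circle of the plane it spans, which is compact but has $0$ in its convex hull. So, in the absence of (H1), neither part of (H2) can be dropped.

**Example 3.2** For $n\ge1$, let $I_n:=\,]2^{-n},2^{1-n}[$ and $\psi_n(t):=\frac12\operatorname{dist}(t,\mathbb R\setminus I_n)$. On $X:=\ell_2$, define the Lipschitz function
$$f(x):=x_0+\sum_{n\ge1}\psi_n(x_0)\sin x_n.$$
Given $x$, let $n$ be the index with $x_0\in I_n$, or $n:=1$ if there is none. Pass from $x$ to $x'$ by changing the coordinate of index $0$ last. This gives
$$f(x')-f(x)=\alpha(x_0'-x_0)+\beta(x_n'-x_n)\quad\text{for some }\alpha\in[\tfrac12,\tfrac32],\ \beta\in[-1,1].$$
So $f$ is of type $2$ on $X$, and both (H1) and (H2) hold.

At a point $(t,0,0,\dots)$ with $t\in I_n$, the partial derivatives of index $k\ge1$ vanish, except the one of index $n$. Hence $f$ is not a function of finitely many linear forms on any neighborhood of $0$. In contrast with rank one, the dense open set cannot be replaced by the whole space.

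## 4 Characterization of extremal functions

We now show that, under (H2), the bound $pq$ is attained only by the value functions of Proposition 2.1. Call $f$ *extremal* on $U$ if it is a function of $pq-1$ linear forms on no nonempty open subset of $U$.

The first step recovers a matrix structure from $f$. Its algebraic part is the classical description of the common transversals of subspaces in general position, which goes back to C. Segre. The work lies in obtaining general position.

**Lemma 4.1** *Let $f$ be of type $(p,q)$ and extremal on $U$, and assume (H2). Then there are a nonempty open set $U'\subset U$ and a continuous linear surjection $L:X\to\mathbb R^{p\times q}$ with the following property. Writing $w\otimes v$ for $(w\otimes v)\circ L$, one has, for each $x\in U'$,*
$$A_x=\mathbb R^p\otimes v_x,\qquad B_x=w_x\otimes\mathbb R^q$$
*for some nonzero $v_x\in\mathbb R^q$ and $w_x\in\mathbb R^p$.*

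**Proof.** By Lemma 3.2(b), no subspace of dimension less than $pq$ is a core for a nonempty open subset of $U$. So Lemma 3.3 applies to all such subspaces, with $F:=U$. It also follows that
$$B_x\subset Z\ \text{ for all }x\text{ in a somewhere dense set}\ \Longrightarrow\ \dim Z\ge pq.\tag{7}$$
Since $f$ is continuous and nonconstant on a ball contained in $U$, there are $t_0<\dots<t_4$ such that the four open sets
$$U_k:=\{x\in U:\ t_{k-1}<f(x)<t_k\},\qquad 1\le k\le4,$$
are nonempty. By Lemma 3.1(b),
$$x\in U_j,\quad y\in U_k,\quad j<k\ \Longrightarrow\ A_y\cap B_x\ne\{0\}.\tag{8}$$

*Step 1.* Perform $q$ steps of construction (5), starting from $S_0:=U_4$. This is possible because $\dim Z_{k-1}\le(k-1)p<pq$ for $k\le q$. By (6), $B_x\subset E:=Z_q$ for all $x\in S_q$. By (7), $\dim E=pq$. Hence
$$E=A_{y_1}\oplus\dots\oplus A_{y_q},\qquad\dim A_{y_j}=p.$$
Let $\pi_j:E\to A_{y_j}$ be the projections and let $E_j:=\ker\pi_j$. For $x\in U_1\cup U_2\cup U_3$, relation (8) and the bound $\dim B_x\le q$ give
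$$B_x=\bigoplus_{j=1}^q(B_x\cap A_{y_j}),\qquad\dim(B_x\cap A_{y_j})=1.\tag{9}$$

*Step 2.* Apply Lemma 3.3 to $S:=U_3$ and to each of the spaces $E_j$. A finite union of nowhere dense sets is nowhere dense. So there is $y_0\in U_3$ such that all the sets $U_3(y_0,E_j)$ are somewhere dense.

Let $x\in U_3(y_0,E_j)$. By (9), $B_x\subset E$ and $B_x\cap E_j$ is a hyperplane of $B_x$. This hyperplane does not contain $B_x\cap A_{y_0}$. Thus $B_x\subset E_j+(A_{y_0}\cap E)$, and (7) gives
$$E_j+(A_{y_0}\cap E)=E.$$
Since $E_j$ has codimension $p$ in $E$, it follows that $A_{y_0}\subset E$ and that each $\pi_j$ maps $A_{y_0}$ isomorphically onto $A_{y_j}$.

Choose a basis $a_1,\dots,a_p$ of $A_{y_0}$. The forms $\ell_{ij}:=\pi_ja_i$ are a basis of $E$, so $L:=(\ell_{ij})$ is surjective. In these coordinates, $A_{y_0}=\mathbb R^p\otimes\mathbf 1$, and $\pi_j$ keeps the $j$-th column.

Let $x\in U_1\cup U_2$. By (8), $B_x$ contains a nonzero form $w_x\otimes\mathbf 1$. By (9), $B_x$ is stable under all the $\pi_j$. Therefore $B_x=w_x\otimes\mathbb R^q$.

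*Step 3.* By (7), for every proper subspace $H$ of $\mathbb R^p$, the set $\{x\in U_1:w_x\in H\}$ is nowhere dense. So we can choose successively $x_0,\dots,x_p\in U_1$ such that any $p$ of the vectors $w_{x_i}$ are independent. Then $w_{x_0}=\sum_{i=1}^pc_iw_{x_i}$ with all $c_i\ne0$.

Let $y\in U_2$. By (8), $A_y$ contains nonzero forms $w_{x_i}\otimes v_i$ for $0\le i\le p$. Those with $i\ge1$ are independent, so they form a basis of $A_y$. Writing
$$w_{x_0}\otimes v_0=\sum_{i=1}^p\alpha_i\,w_{x_i}\otimes v_i,$$
we get $c_iv_0=\alpha_iv_i$ for all $i\ge1$. So all the $v_i$ are proportional to $v_0$, and $A_y=\mathbb R^p\otimes v_0$. We may take $U':=U_2$. $\square$

**Theorem 4.1** (a) *Let $f:X\to\mathbb R$ be continuous, of type $(p,q)$ and extremal on $U$, and assume (H2). Then each point of a dense open subset of $U$ has a neighborhood on which*
$$f(x)=\max_{v\in\Delta_q}g\big(v,L(x)v\big),\tag{10}$$
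*for some admissible function $g$ and some continuous linear surjection $L:X\to\mathbb R^{p\times q}$.*

(b) *Conversely, every function given on $X$ by (10), with such $g$ and $L$, is of type $(p,q)$ on $X$ and satisfies (H1) and (H2).*

**Proof.** Assertion (b) follows from Proposition 2.1, by composing the generalized differentials with $L$.

For (a), the assumptions pass to open subsets of $U$. So it suffices to obtain (10) on one nonempty open subset of $U$. Let $U'$ and $L$ be as in Lemma 4.1. The span of the entries of $L$ is a core for $U'$, so $f$ factors through it on $U'$.

Let $X_0$ be an affine subspace of $X$ which meets $U'$ and which $L$ maps bijectively onto $\mathbb R^{p\times q}$. It is enough to prove (10) on a nonempty relatively open subset $O$ of $U'\cap X_0$, since it then holds on $U'\cap L^{-1}(L(O))$. From now on, topological terms refer to $X_0$.

*Step 1: normalization.* For $x\in U'$, write $K_x=Q_x\otimes v_x$. By (3), $Q_x$ is a pointed closed convex cone of $\mathbb R^p$, so its dual cone contains a basis of rational vectors. Hence $Q_x\subset P\mathbb R^p_+$ for some invertible rational matrix $P$. Likewise, $v_x\in R\mathbb R^q_+$ for some invertible rational matrix $R$.

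By Baire's theorem, a single pair $(P,R)$ serves for all $x$ in a somewhere dense subset $S$ of $U'\cap X_0$. Replacing $L$ by $P^TL(\cdot)R$ and rescaling $v_x$, we may assume that
$$Q_x\subset\mathbb R^p_+,\qquad v_x\in\Delta_q\qquad\forall x\in S.$$
We identify $X_0$ with $\mathbb R^{p\times q}$ by means of this new map $L$, and use the norm $\|x\|:=\max_{i,j}|x_{ij}|$. After shrinking $S$, we may assume that it is a dense subset of an open ball $O\subset U'\cap X_0$.

By extremality, $f$ is constant on no nonempty open subset of $O$. So we may remove from $S$ the points at which $f=\sup_Of$, and $S$ remains dense in $O$. For each $x\in S$ there is then $y\in S$ with $f(y)>f(x)$.

For such a pair, $A_y\cap B_x$ is the line spanned by $w_x\otimes v_y$. Lemma 3.1(b) shows that a nonzero multiple of $w_x$ lies in $Q_y\subset\mathbb R^p_+$. We may therefore assume that $w_x\in\Delta_p$ for all $x\in S$. With this normalization, Lemma 3.1(b) reads
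$$x,y\in S,\quad f(x)<f(y)\ \Longrightarrow\ w_x^T(y-x)v_y\ge0.\tag{11}$$

*Step 2: a quantitative form of (11).* Let $\widehat O$ be the closed ball with the same center as $O$ and five times its radius. Since $\widehat O$ is compact, there is a bounded, continuous, nondecreasing function $\omega:\mathbb R\to\mathbb R_+$, vanishing on $]-\infty,0]$, which is a modulus of continuity for $f$ on $\widehat O$. We claim that
$$f(y)\le f(x)+\omega\big(w_x^T(y-x)v_y\big)\qquad\forall x,y\in S.\tag{12}$$
We may suppose $f(x)<f(y)$. Then $s:=w_x^T(y-x)v_y\ge0$ by (11). Set
$$m:=x+(y-x)v_y\mathbf 1^T.$$
Both $\|m-x\|$ and $s$ are at most $\|y-x\|$, so $m$ and $m-sJ$ lie in $\widehat O$. Moreover,
$$(m-y)v_y=0,\qquad w_x^T(m-sJ-x)=0.$$
By (1) and (2), $f(y)\le f(m)$ and $f(m-sJ)\le f(x)$. Hence $f(y)-f(x)\le f(m)-f(m-sJ)\le\omega(s)$, which proves (12).

*Step 3: construction of $g$.* For $(v,z)\in\Delta_q\times\mathbb R^p$, define
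$$g(v,z):=\inf_{x\in S}\Big[f(x)+\omega\big(w_x^T(z-xv)\big)\Big].$$
This is finite, because $f$ is bounded on $O$. Each expression in brackets is a nondecreasing function of a linear form in $(v,z)$, hence is quasiconcave. It is nondecreasing in $z$, since $w_x\in\Delta_p$. The linear forms are uniformly bounded and $\omega$ is uniformly continuous, so these expressions have a common modulus of continuity. Thus $g$ is admissible.

Let $y\in S$. Taking $x:=y$ in the infimum gives $g(v,yv)\le f(y)$ for all $v\in\Delta_q$. Relation (12) gives $g(v_y,yv_y)\ge f(y)$. So $h_g=f$ on $S$. Both functions are continuous, hence they coincide on $O$. $\square$

For $p=q=1$, formula (10) says that $f$ is a nondecreasing function of a linear form, as in [9, Proposition 3.9] and [10]. For general $p$ and $q$, neither the matrix structure nor the optimization problem appears among the assumptions: both are forced by extremality. We do not have a corresponding description for type $d$, where it would have to include both the skew-symmetric Example 2.2 and the symmetric Example 2.3.
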